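\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\T}{^{\intercal}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Info-Greedy Sensing Without the Posterior:\\
A Short Proof of the Gaussian Recovery Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main performance guarantee for
\emph{Info-Greedy Sensing}, the bound of Braun, Pokutta and Xie on the
number of measurements that recover a Gaussian signal to a given
accuracy and confidence. The proof follows the estimation error and
computes no posterior distribution. It rests on one scalar variance
identity, keeps the original constants, and covers singular covariance
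matrices and noiseless measurements directly. The companion bounds for
total power and colored noise follow in a few lines, as does a
guarantee under covariance mismatch whose tolerance is independent of
the rank. We also prove the bisection bound for $k$-sparse signals,
with a corrected constant in the noisy case.
\end{abstract}

\section{Introduction}

Imaging devices and sensor networks often acquire a signal through a
\emph{sequence} of linear measurements, each of which costs time or
power. When a statistical model of the signal is available, a natural
policy is to take the most informative measurement at every step. One
then wants to know how many steps this policy needs to reach a
prescribed accuracy.

Policies of this kind have a long history: Bayesian compressive sensing
\cite{JXC} selects projections by posterior entropy; \cite{Carson} and
\cite{Duarte} design measurements for Gaussian mixtures; \cite{LCS}
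shows that for a Gaussian signal the greedy policy measures along
eigenvectors of the covariance matrix, and compares it with
water-filling; and \cite{Elata,Enttsel} estimate the directions from
samples of a diffusion model. Braun, Pokutta and Xie \cite{BPX}
formulated the general framework, Info-Greedy Sensing, and bounded its
cost. We regard their explicit count of measurements for a Gaussian
signal, \cite[Theorem~IV.1]{BPX}, as their main theorem. Their power,
colored noise and mixture bounds are built on it, and the later work on
model mismatch \cite{SXP1,SXP2} starts from the same analysis.

The simplest proof of this theorem that we know is the original one.
It has four ingredients: (i) the conditional law of a Gaussian vector,
applied after every measurement \cite[Eq.~(7)]{BPX}; (ii) the effect of
a measurement on the spectrum \cite[Eq.~(10)]{BPX}, found earlier in
\cite[Eqs.~(18), (19)]{LCS}; (iii) an induction that merges repeated
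measurements of one direction \cite[Remark~IV.4]{BPX}; and (iv) the
Gaussian prediction ellipsoid. The last is written with the inverse of
the final covariance matrix, so it needs an adjustment for low-rank
signals.

In this work we keep only (ii). The theorem concerns the
\emph{unconditional} law of the error, and a measurement changes one
coordinate of the error linearly. Hence (i) can be replaced by adding
two variances, (iii) by noting that the claimed bound drops by one per
measurement, and (iv) by a norm inequality. Following the error of a
linear estimator is a classical idea in filtering: our variance
identity is the scalar case of the Joseph form of the Kalman update
\cite{BJ,AM}, and the same viewpoint underlies the study of filters
with a wrong model \cite{Nishimura}. Our contribution is to carry out
the whole analysis with it. Specifically, (1) we prove
\cite[Theorems~IV.1--IV.3]{BPX} at full strength from one computation;
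(2) since this computation does not need the estimate to be a posterior
mean, we obtain a mismatch bound in which the factor $4^{-(k+1)}$ of
\cite{SXP2}, for rank $k$, becomes $1/8$; (3) separately, we prove the
bisection bound \cite[Theorem~III.1]{BPX}, whose noisy part needs a
correction. We make no claim about the mixture bound
\cite[Theorem~IV.5]{BPX}, for which a proof is only sketched there.

Section~\ref{sec:form} fixes the measurement model.
Section~\ref{sec:sparse} treats sparse signals, and
Section~\ref{sec:gauss}, which is independent of it, contains the main
theorem and its consequences. Theorems carry the same numbers as their
counterparts in \cite{BPX}. An example and closing comments follow in
Sections~\ref{sec:ex} and~\ref{sec:con}. The main theorem is proved in
Appendix~\ref{app:main} and the other results in
Appendix~\ref{app:rest}.

We write $[n]=\{1,\dots,n\}$, $[x]_i$ for the $i$th coordinate of $x$,
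and $\|\Sigma\|$ for the spectral norm. The Gaussian law
$\Nor(\mu,\Sigma)$ may have a singular covariance matrix. For $0<p<1$,
the quantile $\chi_n^2(p)$ is defined by
$\mathbb{P}[\|z\|_2^2<\chi_n^2(p)]=p$, where $z\sim\Nor(0,I_n)$.

\section{Formulation}\label{sec:form}

A signal $x\in\R^n$ is observed through scalar measurements. Each has
its own noise, independent of $x$ and of all other noise. White noise
can enter in two ways:
\begin{enumerate}
\item before the measurement (``noise folding''): a unit vector $a$
  returns $a\T(x+w)$ with $w\sim\Nor(0,\sigma^2I)$, and we count
  measurements;
\item after the measurement: a vector $a$ returns $a\T x+w$ with
  $w\sim\Nor(0,\sigma^2)$, and we pay the power $\|a\|_2^2$.
\end{enumerate}
A \emph{round} spends a resource $\beta>0$ on a unit vector $u$. In the
first model it averages $\beta$ measurements with $a=u$. In the second
it measures once with $a=\sqrt{\beta}u$ and divides by $\sqrt{\beta}$.
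Either way the outcome has the form
\begin{equation}\label{eq:round}
  y=u\T x+w,\qquad w\sim\Nor(0,s),\quad s=\sigma^2/\beta .
\end{equation}

\section{$k$-sparse signal}\label{sec:sparse}

Let $n\ge2$, $1\le k\le n$ and $h=\lceil\log_2n\rceil$. Repeatedly
halving $[n]$, as evenly as possible, gives a binary tree of depth $h$
whose leaves are the singletons. The bisection algorithm
\cite[Algorithm~2]{BPX} with threshold $\tau$ starts by splitting the
root. For each child $S$ of a split node, it measures
$\sum_{i\in S}[x]_i$ a total of $r$ times, with $\Nor(0,\sigma^2)$
noise added after each measurement, and forms the average $y$. If
$y\le\tau$, it discards $S$ and sets $\widehat{x}=0$ there. Otherwise
it sets $[\widehat{x}]_i=y$ if $S=\{i\}$, and splits $S$ if $|S|>1$.

\begin{thm}[Bisection]\label{thm:sparse}
Suppose $x\in\R_+^n$ has at most $k$ non-zero entries.
\begin{enumerate}
\item For $\sigma=0$, $\tau=0$ and $r=1$, bisection returns $x$ after
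  at most $2kh$ measurements.
\item For $\sigma,\tau>0$, with probability at least
  $1-kh\,e^{-r\tau^2/(2\sigma^2)}$ it takes at most $2khr$ measurements
  and achieves $\|x-\widehat{x}\|_2\le2\sqrt{k}\,\tau$.
\end{enumerate}
\end{thm}

\begin{rem}
For $r=h$ and $\tau=\varepsilon$, the statement in \cite{BPX} gives
error $\sqrt{k}\,\varepsilon$ with failure probability
$kh\,n^{-\varepsilon^2/(2k\sigma^2)}$. Since $h\ge\ln n$, we recover
this probability, but with twice the error. The smaller error is false
in general. A single non-zero entry of size
$\varepsilon+\sigma/\sqrt{r}$ is discarded at the first level with
probability above $0.15$ for every $\sigma>0$, whereas the stated
failure probability tends to $0$ with $\sigma$. For $k\ge3$, the
threshold $\tau=\varepsilon/2$ restores the stated guarantee, because
$8\ln2<2k$.
\end{rem}

\section{Low-Rank Gaussian Models}\label{sec:gauss}

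Let $x\sim\Nor(\mu,\Sigma)$, where $\Sigma$ has rank $k\le n$. Fix an
accuracy $\varepsilon>0$ and a confidence $p\in(0,1)$, and put
\[
  \delta=\frac{\varepsilon^2}{\chi_n^2(p)},\qquad
  d(\lambda)=\max\Bigl\{0,
    \Bigl(\frac1\delta-\frac1\lambda\Bigr)\sigma^2\Bigr\},
\]
with $d(0)=0$. Algorithm~\ref{alg} is the white noise part of
\cite[Algorithm~3]{BPX} in the normalization \eqref{eq:round}. We apply
the stopping test before the first round as well, as is necessary when
the bounds below are zero. The eigenvector is selected from $\Sigma$ by
an arbitrary fixed rule; Remark~\ref{rem:main} allows more general
choices.

\begin{algorithm}[h]
\caption{Info-Greedy Sensing of a Gaussian signal \cite{BPX}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE mean $\mu$, covariance $\Sigma$, noise level $\sigma$,
  threshold $\delta$
\WHILE{$\|\Sigma\|>\delta$}
\STATE $\lambda\leftarrow\|\Sigma\|$, \
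  $u\leftarrow$ a unit vector with $\Sigma u=\lambda u$
\STATE $\beta\leftarrow1$ (noise before) or
  $\beta\leftarrow d(\lambda)$ (noise after)
\STATE obtain $y$, with noise variance $s$, as in \eqref{eq:round}
\STATE $\mu\leftarrow\mu+\Sigma u\,(y-u\T\mu)/(u\T\Sigma u+s)$
  \label{line:mean}
\STATE $\Sigma\leftarrow\Sigma-\Sigma uu\T\Sigma/(u\T\Sigma u+s)$
  \label{line:cov}
\ENDWHILE
\RETURN $\widehat{x}=\mu$
\end{algorithmic}
\end{algorithm}

\subsection{White noise before the measurement}

The main theorem holds for the following reason. A round multiplies the
largest eigenvalue of $\Sigma$ by some $t<1$, and it multiplies the
variance of the matching coordinate of $x-\mu$ by the same $t$.

\begin{thm}[Main theorem: number of measurements]\label{thm:main}
Let $\lambda_1,\dots,\lambda_k$ be the non-zero eigenvalues of $\Sigma$,
repeated according to multiplicity. Under white noise before the
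measurement, the output of Algorithm~\ref{alg} satisfies
$\mathbb{P}[\|x-\widehat{x}\|_2<\varepsilon]\ge p$. For $\sigma>0$, the
number of unit vector measurements it takes is
\begin{equation}\label{eq:m}
  m=\sum_{i=1}^k\max\left\{0,\left\lceil
    \Bigl(\frac{\chi_n^2(p)}{\varepsilon^2}-\frac1{\lambda_i}\Bigr)
    \sigma^2\right\rceil\right\}.
\end{equation}
For $0\le\sigma^2\le\varepsilon^2/\chi_n^2(p)$, that number is
\begin{equation}\label{eq:m0}
  \bigl|\{i:\lambda_i>\varepsilon^2/\chi_n^2(p)\}\bigr| .
\end{equation}
\end{thm}

\subsection{White noise after the measurement}

Power need not be an integer, so the rounding disappears.

\begin{thm}[Total power]\label{thm:power}
Under white noise after the measurement, with $\sigma>0$,
Algorithm~\ref{alg} achieves
$\mathbb{P}[\|x-\widehat{x}\|_2<\varepsilon]\ge p$ with total power
$P=\sum_{i=1}^kd(\lambda_i)$.
\end{thm}

\subsection{Colored noise}

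Now let the noise before the measurement be $\Nor(0,\Sigma_w)$, with
$\Sigma_w$ invertible. As in \cite{BPX}, the algorithm takes for $u$ a
unit eigenvector of $\Sigma_w^{-1}\Sigma$ with the largest eigenvalue,
and it still stops once $\|\Sigma\|\le\delta$. The updates use the
actual noise variance of the round, $s=u\T\Sigma_wu/\beta$.

\begin{thm}[Colored noise folding]\label{thm:color}
Let $\lambda_1,\dots,\lambda_k$ be the non-zero eigenvalues of
$\Sigma_w^{-1}\Sigma$. The algorithm achieves
$\mathbb{P}[\|x-\widehat{x}\|_2<\varepsilon]\ge p$, and its number of
unit vector measurements is at most
\begin{equation}\label{eq:mc}
  \sum_{i=1}^k\max\left\{0,\left\lceil
  \frac{\chi_n^2(p)}{\varepsilon^2}\|\Sigma_w\|-\frac1{\lambda_i}
  \right\rceil\right\}.
\end{equation}
\end{thm}

\begin{rem}\label{rem:main}
(1) Measurements may be taken in batches. By \eqref{eq:drop} below, a
round with any integer $1\le\beta\le\lceil d(\lambda)\rceil$ lowers
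\eqref{eq:m} by exactly $\beta$, so the total is unchanged. After
whitening, the same applies to Theorem~\ref{thm:color}.

(2) The posterior is not needed, but it is easily recovered. In the
notation of Appendix~\ref{app:main}, $y-u\T\mu=[e]_1+w$ is
uncorrelated with the new error, because $t\lambda-(1-t)s=0$. The two
are jointly Gaussian, hence independent. By induction,
\eqref{eq:inv} also holds conditionally on all past outcomes. Thus
$\widehat{x}$ is the posterior mean, and the theorems remain valid if
ties between eigenvectors are broken using past outcomes.
\end{rem}

\subsection{Mismatched covariance}

If the algorithm is given a wrong covariance matrix, its output is no
longer the posterior mean. The recursion for the error is unaffected,
which leads to the following bound.

\begin{cor}[Power under mismatch]\label{cor:mis}
In the setting of Theorem~\ref{thm:power}, let $\widehat\Sigma$ be
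positive semidefinite with $\|\widehat\Sigma-\Sigma\|\le\theta\delta$,
where $0\le\theta\le1/2$. Run Algorithm~\ref{alg} from $\mu$ and
$\widehat\Sigma$, with $(1-\theta)\delta$ replacing $\delta$ both in
the stopping test and in $d$. Then
$\mathbb{P}[\|x-\widehat{x}\|_2<\varepsilon]\ge p$, and the total power
is at most $P+3\theta k\sigma^2/\delta$.
\end{cor}

For comparison, \cite[Theorem~3]{SXP2} assumes
$\|\widehat\Sigma-\Sigma\|\le4^{-(k+1)}\delta$ and allows the extra
power $(\frac{20}{51}k+\frac1{272}K)\sigma^2/\delta$, where $K$ is the
number in \eqref{eq:m0}. With $\theta=1/8$, Corollary~\ref{cor:mis}
tolerates a mismatch of $\delta/8$ at every rank and needs extra power
at most $\frac38k\sigma^2/\delta$, which is smaller.

\section{Numerical example}\label{sec:ex}

A small case can be followed by hand. Take
$\Sigma=\operatorname{diag}(1,\frac12,0)$, $\sigma=1$ and
$\delta=\frac13$. Under noise folding the spectrum evolves as
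\[
  (1,\tfrac12,0)\to(\tfrac12,\tfrac12,0)\to
  (\tfrac12,\tfrac13,0)\to(\tfrac13,\tfrac13,0),
\]
and \eqref{eq:m} takes the values $3,2,1,0$. The second round may use
any direction in the plane of the first two coordinates. This is why
the proof chooses an eigenbasis afresh in every round.

\section{Conclusion}\label{sec:con}

The Gaussian guarantees for Info-Greedy Sensing follow from two facts
about a single round. It preserves the relation
$x-\mu\sim\Nor(0,\Sigma)$, and it lowers the stated budget by the
amount it spends. Neither fact requires conditioning, and the error
recursion behind the first also controls the effect of a wrong
covariance matrix.

\appendices

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ and $\Sigma$ denote the current values in
Algorithm~\ref{alg}. The outcomes enter only $\mu$, so $\Sigma$, $u$
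and the number of rounds are not random. We claim that every round
preserves
\begin{equation}\label{eq:inv}
  e:=x-\mu\sim\Nor(0,\Sigma),
\end{equation}
which holds at the start. In an orthonormal eigenbasis of $\Sigma$
beginning with $u$, the coordinates of $e$ are independent. With
$t=s/(\lambda+s)$, the only changes made by Lines~\ref{line:mean}
and~\ref{line:cov} are
\begin{equation}\label{eq:step}
  [e]_1\mapsto t[e]_1-(1-t)w,\qquad \lambda\mapsto t\lambda .
\end{equation}
The new coordinate is a centered Gaussian independent of the others.
As $(1-t)s=t\lambda$, its variance is
$t^2\lambda+(1-t)^2s=t\lambda$. This proves the claim.

If $\sigma>0$, then $\sigma^2/(t\lambda)=\sigma^2/\lambda+\beta$, so
\begin{equation}\label{eq:drop}
  d(t\lambda)=\max\{0,\,d(\lambda)-\beta\}.
\end{equation}
Here $\beta=1$. Thus the sum $\sum_i\lceil d(\lambda_i)\rceil$ in
\eqref{eq:m}, taken over the current eigenvalues, drops by one in each
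round, and it is zero exactly when $\|\Sigma\|\le\delta$. If
$0\le\sigma^2\le\delta$, then $t\lambda\le s\le\delta$, so the same is
true of \eqref{eq:m0}.

On termination, $e$ has the law of $\Sigma^{1/2}z$ with
$z\sim\Nor(0,I_n)$, and $\|\Sigma^{1/2}z\|_2^2\le\delta\|z\|_2^2$. The
right side is below $\delta\chi_n^2(p)=\varepsilon^2$ with
probability~$p$.
\end{proof}

\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We follow the counting argument of \cite{BPX}, but treat siblings in
pairs. Draw in advance an independent averaged noise
$w_S\sim\Nor(0,\sigma^2/r)$ for every node $S$. Fix a $k$-element set
containing the support of $x$, and mark the non-leaf nodes that meet
it. The root is marked, and there are at most $kh$ marked nodes. For
$\sigma>0$, the children $S,S'$ of a marked node satisfy
\[
  \mathbb{P}[w_S^2+w_{S'}^2>\tau^2]=e^{-r\tau^2/(2\sigma^2)} .
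\]
So with the stated probability, $|w_S|\le\tau$ for all children of
marked nodes. For $\sigma=\tau=0$ this always holds.

On this event, such a child is discarded if it is measured and misses
the support. Hence only marked nodes are split, at most $2khr$
measurements are taken, and $\widehat{x}$ vanishes off the support. An
index $i$ in the support ends either in an accepted singleton, with
error at most $\tau$, or in a discarded set $S$, with error
$[x]_i\le y-w_S\le2\tau$. Both parts follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
We derived \eqref{eq:inv} and \eqref{eq:drop} for every $\beta>0$. With
$\beta=d(\lambda)$, a round lowers $\sum_id(\lambda_i)$ by the power it
spends and turns one positive term into zero. The algorithm therefore
stops after spending $P$, and the last paragraph of
Appendix~\ref{app:main} gives the accuracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
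Put $W=\Sigma_w^{1/2}$ and, in each round, $c=\|Wu\|_2$. Substitute
\begin{gather*}
  \tilde x=W^{-1}x,\quad\tilde\mu=W^{-1}\mu,\quad
  \tilde\Sigma=W^{-1}\Sigma W^{-1},\\
  \tilde u=Wu/c,\quad\tilde y=y/c,\quad\tilde s=s/c^2=1/\beta .
\end{gather*}
The measurement and both updates keep their form. The matrix
$\tilde\Sigma=W(\Sigma_w^{-1}\Sigma)W^{-1}$ has the spectrum of
$\Sigma_w^{-1}\Sigma$, and $\tilde u$ is a leading unit eigenvector of
it. Moreover, $\|\Sigma\|>\delta$ implies
$\|\tilde\Sigma\|>\delta/\|\Sigma_w\|$. So the run is an initial
segment of a white noise run with $\sigma=1$ and threshold
$\delta/\|\Sigma_w\|$, whose length is \eqref{eq:mc} by
Appendix~\ref{app:main}. Multiplying by $W$ carries \eqref{eq:inv} back
to the original variables. There $\|\Sigma\|\le\delta$ on termination,
and the accuracy follows as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mis}]
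The recursion \eqref{eq:step} is algebraic and holds whatever the law
of $x$. It multiplies $e$ by a fixed matrix of norm at most one and
adds independent centered Gaussian noise. The final error is therefore
$Ge_0+v$, where $e_0$ is the initial error, $G$ is fixed with
$\|G\|\le1$, and $v$ is a fixed linear function of the noise. If $e_0$
were $\Nor(0,\widehat\Sigma)$, then by \eqref{eq:inv} the final error
would have a covariance matrix of norm at most $(1-\theta)\delta$. Its
true covariance matrix differs from that one by
$G(\Sigma-\widehat\Sigma)G\T$, so it has norm at most $\delta$. The
accuracy follows as before.

For the power, order both spectra decreasingly. Weyl's inequality gives
$\widehat\lambda_i\le\lambda_i+\|\widehat\Sigma-\Sigma\|
\le\lambda_i+\theta\delta$. For $i>k$ this is at most
$(1-\theta)\delta$, so no power is spent. For $i\le k$, note that $d$
is non-decreasing and $(\sigma^2/\delta^2)$-Lipschitz, and that
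lowering the threshold raises it by at most
$\sigma^2\theta/((1-\theta)\delta)\le2\theta\sigma^2/\delta$. The power
spent on $\widehat\lambda_i$ is thus at most
$d(\lambda_i)+3\theta\sigma^2/\delta$. Summing over $i\le k$ gives the
bound.
\end{proof}

\end{document}
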